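# Sharp Query Complexity of PCA via a Tilted Wishart Law and Staircase Lanczos

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, including the leading constant, the number of adaptive matrix–vector products needed to find $r$ directions that capture a $1-\epsilon$ fraction of the optimal variance of a $d\times d$ matrix with relative eigengap at least $\gamma\ge0$. The answer is $(1\pm\eta)\Lambda\log\frac d{r\epsilon}$ for an explicit $\Lambda=\Lambda(r,\epsilon,\gamma)$. It holds for every rank, provided that $d/r$ exceeds an $\eta$-dependent power of $1/\max\{\epsilon,\gamma\}$ and the answer is small compared with $d$. Simchowitz, El Alaoui and Recht showed that block Lanczos is optimal up to a constant factor. We show that this factor is not one. For large rank, small $\epsilon$ and no gap assumption, a Gaussian block Krylov method of predetermined width and depth needs about $3\sqrt3/2\approx2.6$ times the optimal number of queries.

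The lower bound hides the top eigenspace in the kernel of a tilted Wishart matrix, and bounds the growth of a determinant potential by integration by parts. Its non-asymptotic form needs only $d\gtrsim r/\sqrt{\max\{\epsilon,\gamma\}}$. The upper bound comes from a method that compares two Ritz values to decide whether to widen or deepen its Krylov space.

## 1 Introduction

The principal components of a large matrix are usually computed by applying it to a sequence of vectors, and the number of such products is a natural measure of cost. Let $M\in\mathbb R^{d\times d}$ be symmetric, with singular values $\sigma_1\ge\dots\ge\sigma_d$, and let $\mathrm{abs}(M)=(M^2)^{1/2}$. Call a matrix $\widehat V\in\mathbb R^{d\times r}$ with orthonormal columns an *$\epsilon$-solution* if
$$\langle\widehat V,\mathrm{abs}(M)\widehat V\rangle\ge(1-\epsilon)\sum_{i\le r}\sigma_i .$$
Write $\mathrm{gap}_r(M)\ge\gamma$ when $\sigma_{r+1}\le(1-\gamma)\sigma_r$.

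Simchowitz, El Alaoui and Recht [SER18] proved that for $\epsilon=\gamma/4$ and $d\ge\mathrm{poly}(r,1/\gamma)$, an algorithm making $cr\log d/\sqrt\gamma$ queries can be forced to fail with probability $1-\exp(-d^{c})$. Block Lanczos [MM15] matches this up to a constant factor. This leaves open whether some other algorithm does better, and what each additional digit of accuracy costs.

We answer both questions, for the class of symmetric matrices and for the class of positive semidefinite (PSD) matrices. The Chebyshev rate at gap $g\in(0,1)$ is
$$\rho(g)=\operatorname{arccosh}\frac1{1-g}\quad\text{(symmetric)},\qquad \rho(g)=\operatorname{arccosh}\frac{1+g}{1-g}\quad\text{(PSD)}.$$
Throughout, $r\ge1$, $\epsilon\in(0,1/2]$ and $\gamma\in[0,1/2]$. We set
$$\gamma_*=\max\{\epsilon,\gamma\},\qquad L=\log\frac d{r\epsilon},\qquad \Lambda=\sup_{\gamma_*\le g<1}\frac{\lceil r(1-\epsilon/g)\rceil}{2\rho(g)} .$$
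A matrix is *admissible* if it belongs to the chosen class and has $\mathrm{gap}_r\ge\gamma$.

**Theorem 1 (Main Theorem).** *For each $\eta\in(0,1)$ there is $C=C(\eta)$ such that the following hold, for either class, whenever $d\ge r\gamma_*^{-C}$ and $d\ge C\Lambda L$.*

*(a) There is a distribution on admissible matrices under which every randomized adaptive algorithm making at most $(1-\eta)\Lambda L$ queries finds an $\epsilon$-solution with probability at most $2\exp(-r^2(d/r)^{\eta/4})$.*

*(b) An explicit algorithm makes at most $(1+\eta)\Lambda L$ queries and, on every admissible matrix, finds an $\epsilon$-solution with probability at least $1-(r/d)^{1/C}$.*

To interpret $\Lambda$, suppose the top $r$ eigenvalues stand out from the rest by a relative gap $g$. Missing one of them loses $g$, so $\lceil r(1-\epsilon/g)\rceil$ of them must be found, and each costs $L/(2\rho(g))$ queries. The theorem says that no algorithm can share this cost among eigenvectors, and that no other spectrum is harder.

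A block method of fixed shape must be wide enough for large $g$ and deep enough for small $g$. The table compares coefficients of $L$, to first order as $\gamma_*\to0$. Its last column comes from Proposition 2.3.

| Setting | Optimal | Fixed shape, at least |
|---|---|---|
| PSD, $\gamma=0$, $r=1$ | $1/(4\sqrt\epsilon)$ | $1/(4\sqrt\epsilon)$ |
| PSD, $\gamma=0$, $r=2$ | $\sqrt2/(4\sqrt\epsilon)$ | $2/(4\sqrt\epsilon)$ |
| PSD, $\gamma=0$, $r\to\infty$ | $r/(6\sqrt{3\epsilon})$ | $r/(4\sqrt\epsilon)$ |
| Symmetric, $\epsilon=\gamma/4$ as in [SER18], $r\to\infty$ | $3r/(8\sqrt{2\gamma})$ | $r/(2\sqrt{2\gamma})$ |

**New Techniques.** Our lower bound builds on two earlier ideas. Measuring progress toward a planted subspace by a determinant is due to [SER18]. That adaptive queries to a Wishart matrix leave a fresh Wishart Schur complement is due to Braverman et al. [BHSW20]; Zhang et al. [ZWZ+26] extended this to matrices with an $r$-dimensional kernel. The singular Wishart law has gap of order $(r/d)^2$. We reweight it by a power of the pseudodeterminant, which makes the gap adjustable and keeps the posterior of the kernel explicit. A Stein-type integration by parts and a reflection then bound high moments of the potential at the sharp rate. Our potential is built from tangents of principal angles, so it charges both for locating a direction and for refining it.

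For the upper bound, we must show that a narrow block finds outlying eigenvalues with no assumption on their spacing. Removing unwanted eigenvalues with scalar polynomial factors is classical [Saa80], but the degree grows with their number. We remove up to $r$ Ritz pairs using a product of elementary matrix factors in the style of Potapov [Pot55], truncated to a degree independent of $r$.

**Related Work.** Kuczyński and Woźniakowski [KW92] proved the rank-one PSD upper bound with the constant in the first row of the table. For the rank-one deformed Wigner model with spike $\lambda$, Y. Zhang [Zha26] found the sharp degree threshold $\log d/(2\log\lambda)$ among estimators that apply a polynomial of the matrix to one Gaussian vector. That threshold agrees with our symmetric rate.

For general adaptive algorithms, the reduction of Chewi et al. [CDL+23] gives lower bounds for rank-one approximation [BN23] and linear systems [DEM26]. It simulates an algorithm by a very wide Krylov block, so it constrains depth rather than the product of depth and width. The bounds of [ZWZ+26] for low-rank approximation do contain the factor $r$, but determine neither logarithms nor constants.

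Small-block Krylov methods are analyzed in [MMM24, CEM+25], with bounds that depend on gaps among the leading eigenvalues. Enlarging a Lanczos block in response to clustered Ritz values goes back to [Ye96, BDY99]. Our contribution is a particular rule and a proof of its minimax optimality.

## 2 Statement of Main Results

**Definition (Query Model).** An algorithm with budget $T$ chooses vectors $v_1,\dots,v_T$ and receives the exact products $Mv_i$. Each query, and the output $\widehat V$, is a measurable function of the earlier responses and an independent random seed. The parameters $d,r,\epsilon,\gamma$ and the matrix class are known to the algorithm.

The lower bound holds in a much wider range of dimensions than Theorem 1 requires.

**Theorem 2.1 (Lower Bound).** *For each $\eta\in(0,1)$ there is $C$ such that, if $d\ge Cr/\sqrt{\gamma_*}$, some distribution on admissible matrices has the following property. For every $1\le\beta\le d\sqrt{\gamma_*}/(Cr)$, an algorithm with budget*
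$$T\le\min\Big\{\frac dC,\ (1-\eta)\Lambda\log\frac{d\gamma_*^{3/2}}{\beta r\epsilon}\Big\}$$
*finds an $\epsilon$-solution with probability at most $2e^{-\beta r^2}$.*

We have $\Lambda=\Theta(r/\sqrt{\gamma_*})$, and $d$ queries reveal $M$. So the threshold on $d$ has the smallest order at which a lower bound of size $\Lambda$ is possible. Taking $\epsilon=\gamma/4$ and $\beta=d^{c/(2+2c)}$ recovers the theorem of [SER18] for all $d\ge(Cr/\sqrt\gamma)^{1+c}$, for any fixed $c>0$.

**Theorem 2.2 (Upper Bound).** *For each $\eta\in(0,1)$ there is $C$ such that part (b) of Theorem 1 holds whenever $d\ge r\gamma_*^{-C}$.*

Let $\Omega_b$ denote the first $b$ columns of a standard Gaussian matrix $\Omega$ with $d$ rows. Define
$$K(b,t)=\operatorname{range}[\Omega_b,M\Omega_b,\dots,M^{t-1}\Omega_b].$$
Querying these $bt$ columns determines $M$ on $K(b,t)$. A *fixed-shape method* makes exactly these queries, with $b,t\ge1$ depending only on the known parameters. Its output rule is arbitrary.

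**Proposition 2.3 (Fixed Shapes).** *Fix $r,\epsilon,\gamma$ and let $d\to\infty$. A fixed-shape method that succeeds with probability at least $2/3$ on every admissible matrix has*
$$bt\ge(1-o(1))\frac{\lceil(1-\epsilon)r\rceil}{2\rho(\gamma_*)}\log d .$$

Theorem 1 is deduced in Appendix A. We do not determine the leading constant when $d/r$ is a fixed power of $1/\gamma_*$. We work in exact arithmetic and do not optimize $C$.

## 3 Proof Roadmap

### 3.1 Notation

Constants hidden by $O(\cdot)$, $\Theta(\cdot)$ and $\gtrsim$ are universal. In the proofs, $\eta$ is below a small universal constant and $C$ is large in terms of $\eta$. It suffices to obtain factors $1\pm O(\eta)$ and then rescale $\eta$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $P_K$ for the orthogonal projection onto $K$.

Put $\omega=1$ for the symmetric class and $\omega=0$ for the PSD class. Define
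$$I_g=[-\omega(1-g),\,1-g],\qquad \tau(g)=\frac g{1+\omega(1-g)}=\tanh^2\frac{\rho(g)}2 .$$
Let $f_{t,g}$ be the degree-$t$ Chebyshev polynomial of the interval $I_g$, normalized by $f_{t,g}(1)=1$. Then
$$|f_{t,g}|\le\frac1{\cosh(t\rho(g))}\le2e^{-t\rho(g)}\ \text{ on }I_g,\qquad |f_{t,g}|\le1\ \text{ on }[-\omega,1].\tag{1}$$

We use the following bound from [DS01, Theorem II.13]. If $X$ is an $n\times p$ standard Gaussian matrix with $n\ge p$, then for $x>0$,
$$\mathbb P[\|X\|>\sqrt n+\sqrt p+x]\le e^{-x^2/2},\qquad \mathbb P[\sigma_p(X)<\sqrt n-\sqrt p-x]\le e^{-x^2/2}.\tag{2}$$

**Lemma 3.1.** *The function $\rho$ is increasing and $\rho(g)\ge\sqrt{2g}$. If $\rho(g)\le16$, then $\rho(g)=O(\sqrt g)$, and $\rho((1+x)g)\le(1+O(x))\rho(g)$ for all $x\ge0$ below a universal constant. Moreover, $\Lambda\ge r/16$ and $\Lambda=\Theta(r/\sqrt{\gamma_*})$.*

*Proof.* We have $\rho=2\operatorname{artanh}\sqrt\tau$ and $\tau\ge g/2$. The ratio $\rho(g)/\sqrt g$ extends to a positive smooth function on $[0,1)$. These facts give the claims about $\rho$ and the upper bound on $\Lambda$. For the lower bounds on $\Lambda$, take $g=3\gamma_*/2\le3/4$. The numerator is then at least $r/3$, and $\rho(g)\le\operatorname{arccosh}7<8/3$. ∎

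### 3.2 Reduction from PCA to Estimating a Subspace

**Lemma 3.2.** *Let $U\in\mathbb R^{d\times r}$ have orthonormal columns. Suppose $MU=U$ and the other $d-r$ eigenvalues of $M$ lie in $I_g$. If a subspace $K$ contains the columns of an $\epsilon$-solution, then the eigenvalues $\phi_1\ge\dots\ge\phi_r$ of $U^\top P_KU$ satisfy*
$$\sum_i(1-\phi_i)\le\frac{r\epsilon}g,\qquad\text{and hence}\qquad 1-\phi_j\le\frac{r\epsilon}{g(r+1-j)} .$$

*Proof.* We have $\mathrm{abs}(M)\preceq(1-g)I+gUU^\top$ and $\widehat V\widehat V^\top\preceq P_K$. Therefore $(1-\epsilon)r\le(1-g)r+g\sum_i\phi_i$. ∎

As in [SER18], three simplifications are available in the lower bound. Conditioning on the seed makes the algorithm deterministic. Gram–Schmidt, with padding if needed, makes the queries orthonormal; we write $V_k=[v_1,\dots,v_k]$. Finally, $r$ additional queries place the output in the range of $V_{T+r}$.

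### 3.3 A Lower Bound for Estimating the Kernel

**Definition (Tilted Wishart Law).** For an integer $a\ge0$, let $G\in\mathbb R^{d\times(d-r)}$ have density proportional to $\det(G^\top G)^{a/2}e^{-\|G\|_F^2/2}$. We denote the law of $A=GG^\top$ by $\mathbb P_a$.

The hard matrix will be $M=I-cA$ for a deterministic $c>0$, so querying $M$ is equivalent to querying $A$. Let $U$ be an orthonormal basis of $\ker A$. For $\theta\ge1$, define
$$\Phi_k=U^\top V_kV_k^\top U,\qquad \Psi_k=\det\big(I+\theta\,\Phi_k(I-\Phi_k)^{-1}\big),\qquad\Psi_0=1 .$$
Section 4 proves the following bound on the progress made by one query.

**Theorem 3.3.** *Let $s,\theta\ge1$ satisfy $\theta(r+2s)\le a$, and suppose $m:=d-k>r+2s\theta$. Under $\mathbb P_a$, every deterministic algorithm with orthonormal queries satisfies*
$$\mathbb E\,\Psi_{k+1}^s\le\Big(\frac{m+a}{m-r-2s\theta}\Big)^s\,\mathbb E\,\Psi_k^s .$$

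Section 6 shows that a gap $g$ corresponds to $1+a/d\approx e^{2\rho(g)}$. Each query therefore adds at most about $2\rho(g)$ to $\log\Psi$, while Lemma 3.2 says how large $\log\Psi$ must become. Appendix A carries out this comparison.

### 3.4 The Conditional Law of the Kernel

Fix $k<d-r$ and let $\mathcal F_k$ be generated by the first $k$ responses. Complete $V_{k+1}$ to an $\mathcal F_k$-measurable orthonormal basis of $\mathbb R^d$. In that basis, write
$$A=\begin{pmatrix}S&SB\\B^\top S&B^\top SB+A'\end{pmatrix},\qquad S\in\mathbb R^{k\times k},\quad A'\in\mathbb R^{m\times m},\quad m=d-k.$$
The proof below shows that $S$ is almost surely invertible. Thus $S$ and $B$ are $\mathcal F_k$-measurable, and
$$\ker A=\{(-By,y):y\in\ker A'\}.\tag{3}$$

**Lemma 3.4.** *Under $\mathbb P_a$ and given $\mathcal F_k$, the subspace $\ker A'$ has density proportional to $\det(I+Y^\top B^\top BY)^{a/2}$ with respect to the uniform law on $r$-dimensional subspaces of $\mathbb R^m$. Here $Y$ is any orthonormal basis of the subspace.*

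*Proof.* First take $a=0$. We recall the argument of [BHSW20, ZWZ+26] that, given $\mathcal F_k$, $A'$ is distributed as $ZZ^\top$ for an $m\times(m-r)$ standard Gaussian matrix $Z$. This holds at $k=0$.

Given $\mathcal F_k$, the next response is equivalent to the first column of $A'$, whose first entry is almost surely positive. Multiply $Z$ on the right by an orthogonal matrix, depending only on its first row, that makes this row a multiple of $e_1^\top$. The other rows remain standard Gaussian and independent of the first. Now $A'e_1$ depends only on the first column of $Z$. The next Schur complement is $Z'Z'^\top$, where $Z'$ omits the first row and column. Its law is rotation invariant, so the choice of the next basis is immaterial. This completes the induction.

Let $\operatorname{pdet}$ denote the product of the nonzero eigenvalues. Under $\mathbb P_0$ and given $\mathcal F_k$, the subspace $\ker A'$ is thus uniform and independent of $\operatorname{pdet}A'$. With $F=\left(\begin{smallmatrix}I&B\\0&I\end{smallmatrix}\right)$, we have $A=F^\top\operatorname{diag}(S,A')F$, so
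$$\det(A+xI)=\det\big(\operatorname{diag}(S,A')+xF^{-\top}F^{-1}\big).$$
Comparing coefficients of $x^r$ gives
$$\operatorname{pdet}A=\det S\cdot\operatorname{pdet}A'\cdot\det(I+Y^\top B^\top BY).$$
Since $d\mathbb P_a/d\mathbb P_0\propto(\operatorname{pdet}A)^{a/2}$, Bayes' rule finishes the proof. ∎

## 4 Proof of Theorem 3.3 (Growth of the Potential)

We condition on $\mathcal F_k$ throughout. The first step reduces the theorem to an inequality for a density on $\mathbb R^r$.

### 4.1 Isolating the Next Query

A uniform $r$-dimensional subspace of $\mathbb R^m$ is the range of a standard Gaussian matrix $\binom{\xi^\top}{\Gamma}$, where $\xi\in\mathbb R^r$. Put $\Sigma=\Gamma^\top\Gamma$, $W=\Gamma\Sigma^{-1/2}$ and $z=\Sigma^{-1/2}\xi$. The subspace is then the range of $\binom{z^\top}W$, where $W^\top W=I$ and $z$ is independent of $W$. The density of $z$ is proportional to
$$\int_{\Sigma\succ0}(\det\Sigma)^{(m-r-1)/2}e^{-\operatorname{tr}\Sigma(I+zz^\top)/2}\,d\Sigma\ \propto\ (1+|z|^2)^{-m/2}.$$

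By (3), $\ker A$ has a basis $\binom ZW$ whose first $k+1$ rows are
$$Z=\begin{pmatrix}-B\binom{z^\top}W\\ z^\top\end{pmatrix}=Z_0+wz^\top,\qquad w=\binom{-Be_1}1 .$$
Here $Z_0$ does not depend on $z$. Let $H=Z^\top Z$. By Lemma 3.4, under $\mathbb P_a$ we may represent the kernel by a pair $(W,z)$ for which the density of $z$ given $W$ is proportional to
$$\pi_0(z)=(1+|z|^2)^{-(m+a)/2}\det(I+H)^{a/2}.$$
We prove the required inequality for each fixed $W$.

For any basis $X$ of $\ker A$, and $P=V_kV_k^\top$,
$$\Psi_k=\frac{\det(X^\top(I-P+\theta P)X)}{\det(X^\top(I-P)X)}.$$
Applying this at times $k+1$ and $k$ gives
$$\Psi_{k+1}=\det(I+\theta H),\qquad \Psi_k=\frac{\det(I+\theta H-(\theta-1)zz^\top)}{1+|z|^2}.$$
Define
$$R=(I+\theta H)^{-1},\qquad N=I+(\theta-1)R=\theta(I+H)R .$$
The matrix determinant lemma yields
$$\frac{\Psi_k}{\Psi_{k+1}}=1-\frac{z^\top Nz}{1+|z|^2}.\tag{4}$$

Completing the square in $H$ gives
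$$I+\theta H=D+\kappa xx^\top,\qquad x=z+c,\tag{5}$$
where $\kappa=\theta|w|^2$, $c=Z_0^\top w/|w|^2$ and $D=I+\theta Z_0^\top(I-ww^\top/|w|^2)Z_0\succeq I$. After a rotation of $\mathbb R^r$, we may take $D=\operatorname{diag}(D_1,\dots,D_r)$.

Both $\det(I+H)$ and $\det(I+\theta H)$ are then affine functions of $x_1^2,\dots,x_r^2$. In particular, $\pi_0\Psi_{k+1}^s$ decays at least as fast as $|z|^{2s-m}$, and so is integrable. Let $\pi$ be the probability density proportional to it.

**Proposition 4.1.** $\displaystyle \mathbb E_\pi\frac{z^\top Nz}{1+|z|^2}\le\frac{a+r+2s\theta}{m+a}$.

Given this proposition, (4) and Jensen's inequality show that
$$\frac{\int\pi_0\Psi_k^s}{\int\pi_0\Psi_{k+1}^s}=\mathbb E_\pi\Big[\Big(\frac{\Psi_k}{\Psi_{k+1}}\Big)^s\Big]\ge\Big(\frac{m-r-2s\theta}{m+a}\Big)^s .$$
Clearing denominators and averaging over $W$ and $\mathcal F_k$ proves Theorem 3.3.

### 4.2 Proof of Proposition 4.1

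We integrate $\operatorname{div}(\pi Nz)$ over $\mathbb R^r$. Since $\|N\|\le\theta$ and $m>r+2s$, the flux through large spheres tends to zero. From (5), $\partial_iR=-\kappa R(e_ix^\top+xe_i^\top)R$. Hence
$$\operatorname{div}(Nz)=r+(\theta-1)\big[\operatorname{tr}R-\kappa(\operatorname{tr}R)\,z^\top Rx-\kappa z^\top R^2x\big].$$
Using $N(I+H)^{-1}=\theta R$, we also get
$$z^\top N\nabla\log\pi=-(m+a)\frac{z^\top Nz}{1+|z|^2}+a\kappa z^\top Rx+2s\kappa z^\top\big(R+(\theta-1)R^2\big)x .$$
Every term is a bounded function of $z$, because $0\prec R\preceq I$ and $\kappa x^\top Rx\le1$. The divergence theorem therefore gives
$$(m+a)\,\mathbb E_\pi\frac{z^\top Nz}{1+|z|^2}=\mathbb E_\pi\big[r+(\theta-1)\operatorname{tr}R+z^\top h\big],\tag{6}$$
where
$$h=\kappa(\alpha R+\alpha'R^2)x,\qquad \alpha=a+2s-(\theta-1)\operatorname{tr}R,\qquad \alpha'=(2s-1)(\theta-1).$$
The hypothesis $a\ge\theta(r+2s)$ ensures that $\alpha\ge\alpha'\ge0$.

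We claim that replacing $z^\top h$ by $x^\top h$ can only increase the right side of (6). Put $q_l=\kappa x^\top D^{-l}x$ for $l=1,2$, so that $q_2\le q_1$. The Sherman–Morrison formula gives
$$h_i=x_i\cdot\frac{\kappa}{(1+q_1)D_i}\Big[\alpha+\alpha'\Big(\frac1{D_i}-\frac{q_2}{1+q_1}\Big)\Big].$$
The factor multiplying $x_i$ is nonnegative. It depends only on $x_1^2,\dots,x_r^2$, since $\operatorname{tr}R=\operatorname{tr}D^{-1}-q_2/(1+q_1)$.

Now pair each point with its image under $x_i\mapsto-x_i$. This reflection negates $c_ih_i$ and preserves both determinants in $\pi$. The point with $c_ix_i\ge0$ has the smaller value of $|z|=|x-c|$, and so has the larger density. Thus $\mathbb E_\pi[c_ih_i]\ge0$ for each $i$, which proves the claim.

Finally, $x^\top h\le\alpha+\alpha'$. So the right side of (6) is at most
$$r+a+2s+(2s-1)(\theta-1)\le r+a+2s\theta .\qquad∎$$

## 5 Proof of Theorem 2.2 (Staircase Lanczos)

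Fix an admissible $M$ and an orthonormal eigenbasis $u_1,\dots,u_d$, with eigenvalues $\lambda_i$ ordered so that $|\lambda_i|=\sigma_i$. For a subspace $K$, let $\mu_i(K)=\sigma_i(P_KMP_K)$ be the magnitudes of the Ritz values. They are nondecreasing in $K$, and $\mu_i(K)\le\sigma_i$.

The *Ritz output* of $K$ consists of $r$ orthonormal eigenvectors of $P_KMP_K$ whose eigenvalues have the largest magnitudes. Since $v^\top\mathrm{abs}(M)v\ge|v^\top Mv|$, its objective value is at least $\sum_{i\le r}\mu_i(K)$.

### 5.1 The Algorithm

In this section, set
$$k=\lceil\eta r\rceil,\qquad D=\lceil\eta^{-2}\rceil,\qquad\delta=e^{-\eta^2L},\qquad L'=(\tfrac12+5\eta)L\le L .$$
The assumption on $d$ gives $L\ge C\log(1/\gamma_*)\ge C\log2$. So $L$ is large in terms of $\eta$, and $\delta\le\eta^2\gamma_*$.

Let $g_0=1$, and define $g_t$ for $t\ge1$ by $t\rho(g_t)=L'$. Draw a standard Gaussian $\Omega\in\mathbb R^{d\times3r}$ and write
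$$K_{j,t}=K(j+2k-2,\ t+D+1).$$
When $\epsilon\ge\eta\gamma_*$, we use the following procedure. The remaining case is easier and is treated in Section 5.4.

> **Staircase Lanczos.** Start at $(j,t)=(1,1)$. While
> $$g_{t-1}>(1-\eta)\gamma\quad\text{and}\quad(r+1-j)\,g_{t-1}>(1-\eta)r\epsilon,\tag{7}$$
> do the following.
>
> 1. Extend the queried space to $K_{j,t}$.
> 2. If $\mu_{r+1}(K_{j,t})\le(1-g_t)\mu_j(K_{j,t})$, *widen*: set $j\leftarrow j+1$. Otherwise *deepen*: set $t\leftarrow t+1$.
>
> Return the Ritz output of the last space queried.

Condition (7) forces $j\le r$ and $g_{t-1}>(1-\eta)\gamma_*$. By Lemma 3.1, every queried space therefore has $t\le t_{\max}:=1+L/\sqrt{\gamma_*}$.

**Lemma 5.1.** *The procedure makes at most $(1+O(\eta))\Lambda L$ queries.*

*Proof.* The spaces are nested, so the cost is that of the last one, $K_{j,t}$, and this pair satisfies (7). Since $k-1\le\eta r$, the cost is at most
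$$j(t-1)+2\eta r(t_{\max}-1)+3r(D+2)=j(t-1)+O(\eta)\Lambda L .$$
If $t=1$, we are done. Otherwise let $g=g_{t-1}$, so that $j(t-1)=jL'/\rho(g)$. If $\rho(g)\ge8$, this is at most $rL'/8\le2\Lambda L'$.

If $\rho(g)<8$, put $\bar g=g/(1-\eta)\in(\gamma_*,1)$. By (7), $j<r(1-\epsilon/\bar g)+1$, so
$$j\le\lceil r(1-\epsilon/\bar g)\rceil\le2\rho(\bar g)\Lambda\le(1+O(\eta))\,2\rho(g)\Lambda .$$
In both cases $j(t-1)\le(1+O(\eta))2\Lambda L'=(1+O(\eta))\Lambda L$. ∎

### 5.2 What a Narrow Block Can Find

Say that $K$ *captures* a unit vector $u$ if $\operatorname{dist}(u,K)^2\le\eta\epsilon/4$.

**Proposition 5.2.** *With probability at least $1-(r/d)^{1/C}$, for all $i,j\le r$ with $\sigma_i>0$ and all $1\le t\le t_{\max}$, at least one of the following holds:*

1. *$K_{j,t}$ captures $u_i$;*
2. *$\mu_j(K_{j,t})>(1-\delta)\sigma_i$;*
3. *$\mu_{r+1}(K_{j,t})>(1-g_t)\sigma_i$.*

*Proof.* Fix $i,j,t$. Replace $M$ by $M/\lambda_i$, which preserves the class, so that $u=u_i$ has eigenvalue $1$. Write $K=K_{j,t}$, $b=j+2k-2$ and $J=P_KMP_K$. For a polynomial $p(x)=\sum_lp_lx^l$ of degree at most $t+D$ with coefficients in $\mathbb R^b$, define
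$$X(p)=\sum_lM^l\Omega_bp_l=\sum_lJ^l\Omega_bp_l\in K .$$
The two sums agree because the columns of $M^l\Omega_b$ lie in $K$ for $l\le t+D$. We begin with a deterministic statement.

**Claim.** *If alternatives 2 and 3 fail, there is a $k$-dimensional subspace of $\mathbb R^b$ in which every $y$ equals $p(1)$ for some such $p$ with*
$$|X(p)|\le\zeta|y|,\qquad\zeta:=10e^{3\eta L-L'}\|\Omega\| .$$

Fix an orthonormal eigenbasis of $J$. Call an eigenvalue $x$ *high* if $|x|>1-\delta$, *intermediate* if $1-g_t<|x|\le1-\delta$, and *low* otherwise. At most $j-1$ eigenvalues are high, and all low eigenvalues lie in $I_{g_t}$. List the intermediate eigenpairs as $(x_1,w_1),\dots,(x_n,w_n)$, where $n\le r$.

Define $b\times b$ matrix polynomials recursively by
$$E_l(x)=I-y_ly_l^\top+\frac{\delta(x-x_l)}2\,y_ly_l^\top .$$
Here $y_l^\top$ is a unit row vector parallel to $w_l^\top\Omega_bE_1(x_l)\cdots E_{l-1}(x_l)$, chosen arbitrarily if that row vanishes. Let $Q=E_1\cdots E_n=\sum_lQ_lx^l$. Since $y_l^\top E_l(x_l)=0$,
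$$w_l^\top\Omega_bQ(x_l)=0\qquad(l\le n).\tag{8}$$

Each factor has norm at most one on the complex disc $|x|\le1/\delta$. Cauchy's estimate therefore gives $\|Q_l\|\le\delta^l$, and so
$$\sum_l\|Q_l\|\le2,\qquad\sum_{l>D}\|Q_l\|\le\delta^D\le e^{-L}.\tag{9}$$

We also have $\|Q(1)\|\le1$ and $|\det Q(1)|\ge(\delta^2/2)^n\ge\delta^{3r}$. Hence at most $k-1$ singular values of $Q(1)$ are below $\delta^{3/\eta}=e^{-3\eta L}$. Let $\bar Q$ be the truncation of $Q$ to degree $D$. By (9), on a subspace of dimension $b-k+1$,
$$|\bar Q(1)v|\ge\tfrac12e^{-3\eta L}|v|.\tag{10}$$

Put $f=f_{t,g_t}$ and $p_v=f\bar Qv$, so that $X(p_v)=f(J)\sum_{l\le D}J^l\Omega_bQ_lv$. We bound its three spectral components.

- The high component vanishes after at most $j-1$ linear constraints on $v$. This leaves at least $b-k+1-(j-1)=k$ dimensions on which (10) holds.
- The low component has norm at most $4e^{-L'}\|\Omega\||v|$, by (1) and (9).
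- The intermediate component would vanish without truncation, by (8). Its norm is therefore at most $e^{-L}\|\Omega\||v|$, again by (1) and (9).

Thus $|X(p_v)|\le5e^{-L'}\|\Omega\||v|$. Since $p_v(1)=\bar Q(1)v$, inequality (10) proves the claim.

The subspace in the claim depends on $\Omega_b^\top u$. To remove this dependence, consider the quadratic form
$$q(y)=\min\big\{|(I-uu^\top)X(p)|^2:\ \deg p\le t+D,\ p(1)=y\big\}.$$
Because $uu^\top$ commutes with $M$, this form depends only on $(I-uu^\top)\Omega_b$. It is therefore independent of the standard Gaussian vector $\xi=\Omega_b^\top u$. Let $\mathcal S$ be spanned by $k$ lowest eigenvectors of $q$, with ties broken by a fixed measurable rule. Then $\chi=|P_{\mathcal S}\xi|$ has the chi distribution with $k$ degrees of freedom.

If alternatives 2 and 3 fail, the claim and the min–max principle give $q(y)\le\zeta^2|y|^2$ on $\mathcal S$. Take $y=P_{\mathcal S}\xi/\chi$. Its minimizing polynomial satisfies $u^\top X(p)=\xi^\top p(1)=\chi$, so $\operatorname{dist}(u,K)\le\zeta/\chi$. If in addition
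$$\|\Omega\|\le3\sqrt d\qquad\text{and}\qquad\chi\ge\sqrt k\,e^{-\eta L},\tag{11}$$
then, using $d/r=\epsilon e^L$,
$$\operatorname{dist}(u,K)\le30\sqrt{\frac d{\eta r}}\,e^{4\eta L-L'}=30\sqrt{\epsilon/\eta}\,e^{-\eta L}\le\tfrac12\sqrt{\eta\epsilon}.\tag{12}$$
This is alternative 1.

It remains to establish (11) for all triples $(i,j,t)$. By (2), its first part fails with probability at most $e^{-d/2}$. The chi-square Chernoff bound gives $\mathbb P[\chi\le\sqrt k\,x]\le(2x)^k$. Since $r^2\le\eta^{-2}4^k$ and $t_{\max}\le1+Le^{L/(2C)}$, the second part fails for some triple with probability at most
$$r^2t_{\max}(2e^{-\eta L})^k\le\eta^{-2}t_{\max}(8e^{-\eta L})^k\le e^{-\eta L/2}.$$
The total failure probability is at most $2(r/d)^{\eta/2}\le(r/d)^{1/C}$. ∎

### 5.3 Correctness

**Lemma 5.3.** *If $K$ captures $u_1,\dots,u_p$, then $\sum_{i\le p}\mu_i(K)\ge(1-\eta\epsilon)\sum_{i\le p}\sigma_i$.*

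*Proof.* Let $y_i=(I-P_K)u_i$ and $\alpha=\eta\epsilon/4$, so that $|y_i|^2\le\alpha$ for $i\le p$. Then
$$u_i^\top P_KMP_Ku_i=\lambda_i(1-2|y_i|^2)+y_i^\top My_i .$$
We have $\mathrm{abs}(M)\preceq\sum_{l\le p}\sigma_lu_lu_l^\top+\sigma_pI$. Also, for $l\le p$,
$$\sum_{i\le p}(u_l^\top y_i)^2=\sum_{i\le p}(y_l^\top u_i)^2\le\alpha .$$
Together these give $\sum_{i\le p}|y_i^\top My_i|\le2\alpha\sum_{i\le p}\sigma_i$. By Ky Fan's inequality,
$$\sum_{i\le p}\mu_i(K)\ge\sum_{i\le p}|u_i^\top P_KMP_Ku_i|\ge(1-4\alpha)\sum_{i\le p}\sigma_i .\qquad∎$$

Assume the event of Proposition 5.2. Since $\epsilon\ge\eta\gamma_*$, we have $\delta\le\eta\epsilon$. Let $K$ be the last queried space, and let $p\le r$ be maximal such that $K$ captures $u_1,\dots,u_p$. If $p=r$ or $\sigma_{p+1}=0$, Lemma 5.3 finishes the proof.

Otherwise, no queried space captures $u_{p+1}$. So at every step, alternative 2 or 3 holds with $i=p+1$. Let $(j,t)$ be the values on leaving the loop, and set $h=j-1$ and $g=g_{t-1}$.

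*Widening controls the first $h$ values.* Suppose $h>p$. The procedure widened at some $(h,t')$, where
$$\mu_{r+1}(K_{h,t'})\le(1-g_{t'})\mu_h(K_{h,t'})\le(1-g_{t'})\sigma_{p+1}.$$
This excludes alternative 3, so alternative 2 holds there. Consequently,
$$\mu_i(K)\ge(1-\delta)\sigma_i\qquad(p<i\le h).\tag{13}$$

*Deepening controls the rest.* If $t\ge2$, the procedure deepened at some $(j',t-1)$, where $\mu_{r+1}>(1-g)\mu_{j'}$. Under either alternative,
$$\mu_{r+1}(K)>(1-g)(1-\delta)\sigma_{p+1}.\tag{14}$$
Hence $\mu_i(K)\ge(1-g-\delta)\sigma_i$ for $p<i\le r$. This last bound also holds when $t=1$, because then $g=1$.

Combining these bounds with Lemma 5.3 gives
$$\sum_{i\le r}\mu_i(K)\ge(1-\eta\epsilon)\sum_{i\le r}\sigma_i-g\sum_{h<i\le r}\sigma_i\ge\Big(1-\eta\epsilon-\frac{(r-h)g}r\Big)\sum_{i\le r}\sigma_i .$$
If the second condition in (7) fails on exit, then $(r-h)g\le(1-\eta)r\epsilon$, and the output is an $\epsilon$-solution.

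If only the first condition fails, then $(1-\eta)\epsilon<g\le(1-\eta)\gamma$. In that case $t\ge2$ and $g+\delta\le\gamma$. Now (14) gives $\sigma_{r+1}>(1-\gamma)\sigma_r$, contradicting admissibility.

### 5.4 The High-Accuracy Case

Suppose $\epsilon<\eta\gamma_*$, so that $\gamma_*=\gamma$. Return the Ritz output of $K(r+k-1,t+1)$, where $t=\lceil L'/\rho(\gamma)\rceil$. Since $\Lambda\ge(1-\eta)r/(2\rho(\gamma))$, the cost is at most $(1+O(\eta))\Lambda L$.

Correctness follows from the standard block Krylov argument. Let $b=r+k-1$ and fix $i\le r$ with $\sigma_i>0$. The vectors $\Omega_b^\top u_l$ with $l\le r$ and $l\ne i$ almost surely have a $k$-dimensional orthogonal complement, which is independent of $\Omega_b^\top u_i$. Let $y$ be the normalized projection of $\Omega_b^\top u_i$ onto this complement.

For $l>r$ we have $\lambda_l/\lambda_i\in I_\gamma$. Hence (1) gives
$$f_{t,\gamma}(M/\lambda_i)\Omega_by=\chi u_i+v,\qquad|v|\le2e^{-L'}\|\Omega\|,$$
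where $\chi$ has the chi distribution with $k$ degrees of freedom. The estimates (11) and (12), with the same union bound, show that all these $u_i$ are captured. Lemma 5.3 completes the proof of Theorem 2.2. ∎

## 6 Spectrum of the Tilted Wishart Model

The Wishart law $\mathcal W_p(n)$ is the law of $X^\top X$ for an $n\times p$ standard Gaussian matrix $X$. With $b=n-p\ge0$, its density at $\Sigma\succ0$ is proportional to $(\det\Sigma)^{(b-1)/2}e^{-\operatorname{tr}\Sigma/2}$. Its eigenvalues have density proportional to
$$\prod_i\lambda_i^{(b-1)/2}e^{-\lambda_i/2}\prod_{i<j}|\lambda_i-\lambda_j| ;\tag{15}$$
see [Mui82, §3.2]. It follows that under $\mathbb P_a$, the nonzero eigenvalues of $A$ are those of $G^\top G\sim\mathcal W_{d-r}(d+a)$.

The location of the lower edge is classical when $n/p$ tends to a constant above one [Sil85]. We need it in relative terms as soon as $n-p$ is a large constant, which (2) does not provide.

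**Proposition 6.1.** *For each $\eta\in(0,1)$ there is $b_0$ such that, if $n-p\ge b_0$, then with probability at least $1/2$ the spectrum of $\mathcal W_p(n)$ lies in*
$$\big[(1-\eta)(\sqrt n-\sqrt p)^2,\ (1+\eta)(\sqrt n+\sqrt p)^2\big].$$

*Proof.* By (2) with $x=2$, the upper bound fails with probability less than $1/4$. For the lower bound, we use the loop equations for inverse moments. Put
$$Q=\lceil\sqrt b\rceil,\qquad b'=b-2Q>0,\qquad t_k=\sum_i\lambda_i^{-k}.$$

For $1\le k\le Q$ and $q=Q/k$, integrate the vector field $(\lambda_i^{1-k}t_k^{q-1})_i$ by parts against (15). The density vanishes where two eigenvalues coincide. Since $b>2Q$, all terms are integrable and the boundary terms at zero vanish. Using
$$\sum_{i<j}\frac{\lambda_i^{1-k}-\lambda_j^{1-k}}{\lambda_i-\lambda_j}=-\frac12\sum_{l=1}^{k-1}(t_lt_{k-l}-t_k),$$
we obtain
$$(b-k)\mathbb E\,t_k^q-2(Q-k)\mathbb E[t_k^{q-2}t_{2k}]=\mathbb E\Big[t_k^{q-1}\Big(t_{k-1}+\sum_{l=1}^{k-1}t_lt_{k-l}\Big)\Big].$$
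Since $t_{2k}\le t_k^2$, the left side is at least $b'\,\mathbb E\,t_k^q$. Let $c_k=\|t_k\|_{L^{Q/k}}$ and $c_0=p$. Hölder's inequality gives
$$b'c_k\le c_{k-1}+\sum_{l=1}^{k-1}c_lc_{k-l}.$$

Set $x=(\sqrt{p+b'}-\sqrt p)^2$ and $y=\sqrt{px}$. Then $b'=x+2y$, so $b'y=x(p+y)+y^2$. The partial sums $S_k=\sum_{l=1}^kc_lx^l$ satisfy
$$b'S_k\le x(p+S_{k-1})+S_{k-1}^2,\qquad S_0=0.$$
By induction, $S_Q\le y\le b/2$. In particular, $\mathbb E(x/\lambda_{\min})^Q\le b/2$.

Markov's inequality now shows that $\lambda_{\min}\ge(2b)^{-1/Q}x$ with probability at least $3/4$. By concavity of the square root, $x\ge(b'/b)^2(\sqrt n-\sqrt p)^2$. Both $(2b)^{-1/Q}$ and $b'/b$ tend to one as $b\to\infty$, which proves the proposition. ∎

## References

[BDY99] Z. Bai, D. Day, Q. Ye. ABLE: an adaptive block Lanczos method for non-Hermitian eigenvalue problems. *SIAM J. Matrix Anal. Appl.*, 1999.

[BHSW20] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

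[BN23] A. Bakshi, S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. arXiv:2304.03191.

[CDL+23] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599.

[CEM+25] T. Chen, E. Epperly, R. Meyer, C. Musco, A. Rao. Does block size matter in randomized block Krylov low-rank approximation? arXiv:2508.06486.

[DEM26] M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[DS01] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[KW92] J. Kuczyński, H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, 1992.

[MM15] C. Musco, C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. *NeurIPS*, 2015.

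[MMM24] R. Meyer, C. Musco, C. Musco. On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation. *SODA*, 2024.

[Mui82] R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[Pot55] V. Potapov. The multiplicative structure of $J$-contractive matrix functions. *Trudy Moskov. Mat. Obshch.*, 1955.

[Saa80] Y. Saad. On the rates of convergence of the Lanczos and the block-Lanczos methods. *SIAM J. Numer. Anal.*, 1980.

[SER18] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018. arXiv:1804.01221.

[Sil85] J. Silverstein. The smallest eigenvalue of a large dimensional Wishart matrix. *Ann. Probab.*, 1985.

[Ye96] Q. Ye. An adaptive block Lanczos algorithm. *Numer. Algorithms*, 1996.

[Zha26] Y. Zhang. Eigenvalue and eigenvector approximation for random matrices using low-degree polynomials. arXiv:2609.28781.

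[ZWZ+26] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840.

## A Proof of Theorem 2.1 and the Remaining Results

### A.1 Proof of Theorem 2.1

**The distribution.** Choose $g\in[\gamma_*,1)$ such that $j_0=\lceil r(1-\epsilon/g)\rceil$ satisfies
$$j_0\ge(1-\eta)\,2\rho(g)\Lambda.\tag{16}$$
Since $j_0\le r$, Lemma 3.1 gives $\rho(g)\le16$. It also gives $j_0\gtrsim r$. Put
$$g'=(1+\eta)g,\qquad g''=(1+4\eta)g,\qquad a=\big\lceil d(e^{2\rho(g'')}-1)\big\rceil .$$
For small $\eta$ we have $g''<1$ and $a=O(d)$. Also $a\ge2d\sqrt{\gamma_*}\ge2Cr$.

Draw $A\sim\mathbb P_a$, and let $\nu=(1+\eta)(\sqrt{d+a}+\sqrt{d-r})^2$. We have $\sqrt{(d+a)/(d-r)}\ge e^{\rho(g'')}$. Proposition 6.1 therefore provides an event $\mathcal G$, of probability at least $1/2$, on which the nonzero eigenvalues of $A/\nu$ are at most $1$ and at least
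$$\frac{1-\eta}{1+\eta}\,\tau(g'')\ge\tau(g').$$
The last inequality holds because $\tau(g)/g$ is nondecreasing and $(1-\eta)(1+4\eta)\ge(1+\eta)^2$. Set
$$M=I-\frac{g'}{\tau(g')\nu}A .$$
On $\mathcal G$, this matrix has eigenvalue $1$ on $\ker A$, and its other eigenvalues lie in $I_{g'}$. So it is admissible. The hard distribution is the law of $M$ given $\mathcal G$. We analyze the algorithm under the unconditioned law, defining it arbitrarily within its budget on inadmissible inputs, and lose a factor of two at the end.

**Growth of the potential.** Let
$$\ell=\log\frac{d\gamma_*^{3/2}}{\beta r\epsilon}\ge\log C,\qquad s=\beta r,\qquad\theta=\frac{\eta a}{3s}\ge\frac{2\eta C}3\ge1 .$$
Then $r+2s\theta\le\theta(r+2s)\le\eta a$. Also $T':=T+r\le2d/C\le\eta d$. Theorem 3.3 therefore applies at each $k<T'$, with
$$\frac{m+a}{m-r-2s\theta}\le1+\frac{(1+\eta)a}{(1-\eta)d-\eta a}\le1+(1+O(\eta))(e^{2\rho(g'')}-1)\le e^{2(1+O(\eta))\rho(g)}.$$
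The last step uses Bernoulli's inequality and Lemma 3.1.

Suppose $T\le(1-c_1\eta)\Lambda\ell$ for a sufficiently large universal constant $c_1$. Since $r\le16\Lambda\le\eta\Lambda\ell$, iterating and using (16) gives
$$\mathbb E\,\Psi_{T'}^s\le\exp\big(s(1-3\eta)j_0\ell\big).\tag{17}$$

**The potential on success.** Let $j=\lceil(1-\eta)j_0\rceil$, so that $r+1-j\ge\max\{r\epsilon/g,\ \eta r\}$. Suppose $\mathcal G$ holds and the algorithm succeeds. By Lemma 3.2, the $j$-th eigenvalue of $\Phi_{T'}$ satisfies
$$1-\phi_j\le\min\Big\{\frac1{1+\eta},\ \frac\epsilon{\eta g}\Big\}.$$
Consequently,
$$\frac{\theta\phi_j}{1-\phi_j}\ge\frac{\theta\eta^2g}{2\epsilon}\ge\frac{\eta^3}3e^\ell,\qquad\text{so}\qquad\log\Psi_{T'}\ge j\Big(\ell-\log\frac3{\eta^3}\Big)\ge(1-2\eta)j_0\ell .$$
By (17) and Markov's inequality, this has probability at most $e^{-s\eta j_0\ell}$. Since $j_0\gtrsim r$ and $\ell\ge\log C$, that is at most $e^{-\beta r^2}$. Dividing by $\mathbb P[\mathcal G]\ge1/2$ and rescaling $\eta$ completes the proof. ∎

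### A.2 Proof of Theorem 1

Part (b) is Theorem 2.2. For part (a), apply Theorem 2.1 with $\eta/2$ in place of $\eta$, let $C'$ be its constant, and take $\beta=(d/r)^{\eta/4}$.

The hypothesis gives $\gamma_*\ge(r/d)^{1/C}$ and $d/r\ge2^C$. For large $C$, it follows that $\beta\le d\sqrt{\gamma_*}/(C'r)$ and
$$\log\frac{d\gamma_*^{3/2}}{\beta r\epsilon}\ge\Big(1-\frac3{2C}-\frac\eta4\Big)L\ge\Big(1-\frac\eta2\Big)L .$$
Since also $\Lambda L\le d/C\le d/C'$, Theorem 2.1 covers the budget $(1-\eta)\Lambda L$. ∎

### A.3 Proof of Proposition 2.3

In this proof, constants may depend on $r,\epsilon,\gamma$. We may assume $bt=O(\log d)$. We use two fixed spectra, each with a uniformly random eigenbasis. Let $U$ be an orthonormal basis of the top eigenspace, and let $K=K(b,t+1)$, which contains all queries and responses.

Given the queries and responses, the law of $M$ is invariant under orthogonal maps that fix $K$ pointwise. So the conditional mean of $P_{K^\perp}UU^\top P_{K^\perp}$ is a multiple of $P_{K^\perp}$ with trace at most $r$. Hence $\mathbb E\|U^\top P_{K^\perp}\widehat V\|_F^2\le r^2/(d-b(t+1))$. With probability $1-o(1)$, therefore,
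$$\|U^\top\widehat V\|_F\le\|U^\top P_K\|_F+o(1).\tag{18}$$

*Width.* Take $M=UU^\top$. Then $U^\top P_K$ has rank at most $b$, so $\|U^\top P_K\|_F^2\le b$. Success requires $\|U^\top\widehat V\|_F^2\ge(1-\epsilon)r$. By (18), $b\ge\lceil(1-\epsilon)r\rceil$ for large $d$.

*Depth.* Fix $g\in(\gamma_*,1)$. We use a spectrum supported on Chebyshev points, as in [BN23]. Give $M$ the eigenvalue $1$ with multiplicity $r$. Divide the other eigenvalues as evenly as possible among the $t+1$ extremal points $x_0,\dots,x_t$ of $f_{t,g}$ on $I_g$.

Every $v\in K$ has the form $\sum_lM^l\Omega_bp_l$ for a vector polynomial $p$ of degree at most $t$. The values at $1$ of the Lagrange basis polynomials for these nodes alternate in sign, so their absolute values sum to $\cosh(t\rho(g))$. Thus
$$|U^\top v|=|U^\top\Omega_b\,p(1)|\le\|U^\top\Omega_b\|\,e^{t\rho(g)}\max_i|p(x_i)| .$$
Apply (2) in each eigenspace. With probability $1-o(1)$, we have $\|U^\top\Omega_b\|\le\log d$ and, for all $p$,
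$$|v|\ge\tfrac12\sqrt{d/(t+1)}\,\max_i|p(x_i)| .$$
It follows that $\|U^\top P_K\|_F=O(d^{-1/2}e^{t\rho(g)}\log^{3/2}d)$.

By Lemma 3.2, success requires $\|U^\top\widehat V\|_F^2\ge r(1-\epsilon/g)>0$. Together with (18), this forces $t\ge(1-o(1))\log d/(2\rho(g))$. Letting $g$ decrease to $\gamma_*$ and multiplying by the bound on $b$ proves the proposition. ∎
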